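\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Csc}{C_{\mathsf{sc}}}
\newcommand{\Crand}{C_{\mathsf{sc}}^{\mathsf{r}}}
\newcommand{\Cc}{C_{\mathsf{c}}}
\DeclareMathOperator{\bern}{Bern}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Threshold for Securely Computing the Sum Over the Binary Modulo-2 Adder Multiple-Access Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the computation of the modulo-2 sum of distributed binary sources over the binary modulo-2 adder multiple-access wiretap channel, where each source must remain strongly secret from an eavesdropper. Goldenbaum, Boche, and Poor showed that secrecy costs no rate if every source is independent of the sum. We treat the remaining source distributions. The secrecy computation-capacity with randomized encoders is determined for all of them. Deterministic encoders attain the same value if the ratio of the eavesdropper's channel capacity to that of the legitimate receiver is below an explicit threshold, and they fall strictly short if the ratio lies strictly between the threshold and one. For two arbitrarily correlated sources, and for any number of independent sources, no deterministic code of positive rate exists above the threshold. In these two cases the secrecy computation-capacity is thus determined everywhere except at the threshold itself. The converse shows that secrecy forces a code to behave like a linear one, and that a binary linear code uses at least as large a fraction of the capacity of a binary symmetric channel when the noise is increased. An example with four dependent sources shows that positive rates above the threshold can occur outside the two cases.
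\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver that needs only a function of distributed data need not decode the data. Nazer and Gastpar \cite{NG} showed that if a multiple-access channel adds its inputs modulo 2, a common linear code lets the receiver recover the sum $U=S_1\oplus\dots\oplus S_M$ of $M$ binary sources at the optimal rate $\Cc=C_Y/H(U)$. Here $C_Y$ is the capacity of the receiver's channel. Goldenbaum, Boche, and Poor \cite{GBP} added an eavesdropper, whose channel has capacity $C_Z$ and who must learn nothing about any single source. Their main theorem states that the secrecy computation-capacity $\Csc$ of this multiple-access wiretap channel (MAWC) equals $\Cc$ if every $S_m$ is independent of $U$. The encoders in their model are deterministic.

The independence condition holds only on a set of source distributions of measure zero. Two independent biased coins already violate it. What happens without it is posed as an open problem in \cite{GBP}, and is the subject of this paper. Our answer involves the two quantities
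\begin{equation}
\alpha\coloneqq\max_m I(S_m;U)\;,\qquad \beta\coloneqq\min_m H(S_1,\dots,S_M|S_m)\;.
\label{eq:ab}
\end{equation}
The first measures how much the sum reveals about a source, and the second how much entropy the other sources can supply to conceal it. The case treated in \cite{GBP} is $\alpha=0$. For $\alpha>0$ we prove the following.
\begin{itemize}
\item With local randomness at the encoders, the capacity is $C^\star=\min\{\Cc,[C_Y-C_Z]^+/\alpha\}$.
\item Without it, $\Csc=C^\star$ if $C_Z/C_Y<\beta/(\alpha+\beta)$, whereas $\Csc<C^\star$ if $\beta/(\alpha+\beta)<C_Z/C_Y<1$.
\item If $M=2$ or the sources are mutually independent, then $\Csc=0$ whenever $C_Z/C_Y>\beta/(\alpha+\beta)$.
\end{itemize}
The last statement requires most of the work. It says that the capacity can drop from $C^\star$ to zero while the legitimate receiver still has the strictly better channel. One might expect a lower rate and biased channel inputs to help, since such inputs reduce the eavesdropper's information relative to the receiver's. We show that in the two stated cases distributed deterministic encoders cannot obtain this gain without leaking. We also give four dependent sources for which they can. The boundary $C_Z/C_Y=\beta/(\alpha+\beta)$ is left open for deterministic encoders.

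\subsection{Related Work}

The closest results are \cite{GBP} and its extension to linear functions and channels over finite fields \cite{GBP2}. Both give conditions on the sources under which secrecy is free without any channel advantage. Later work on secure sums considers other models, such as protocols over multiple-access channels \cite{Hayashi}, analog computation with a jammer \cite{Frey}, wiretapped noiseless networks \cite{Guang}, and public communication supported by shared randomness \cite{Chou}. We know of no earlier capacity result for the model of \cite{GBP} with $\alpha>0$.

Our achievability proofs combine known tools: linear computation codes \cite{KM,NG}, wiretap coding \cite{Wyner75}, and the second-moment arguments of privacy amplification and channel resolvability \cite{BBCM,HV}. Conveying one source while concealing a correlated one goes back to Yamamoto \cite{Yamamoto}. The use of one message to protect another is familiar from individual secrecy \cite{CKS}, and the randomness needed by a single wiretap encoder is characterized in \cite{BK,WO}.

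Our converse needs a comparison of the mutual informations of a linear code over two binary symmetric channels (BSCs). Improving a bound of Samorodnitsky \cite{Sam} for linear codes, Erez, Ordentlich, and Shamai \cite{EOS} compare a BSC with an erasure channel. Their results imply our Lemma~\ref{lem:linear} for crossover probabilities with $(1-2q)^2\le 1-H(p)$. We need it for all $p\le q$ and prove it differently. The idea of combining the symmetry of a linear code with a variance decomposition of a posterior mean is borrowed from Reeves and Pfister \cite{RP}.

\subsection{Paper Organization}

The model is set up in Section~\ref{sec:model}. Section~\ref{sec:rand} solves the easier problem with randomized encoders, which serves as a benchmark. Section~\ref{sec:det} contains the main theorem and the example with four sources, and Section~\ref{sec:concl} lists what remains open. Longer proofs are collected in the appendices.

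\subsection{Notational Remarks}

Information is measured in bits unless stated otherwise. For a number $p$, $H(p)$ is the binary entropy, and for a distribution $P$, $H(P)$ is its entropy. We write $a*b=a(1-b)+b(1-a)$ and $[x]^+=\max\{x,0\}$. The total variation distance is $\|P-P'\|=\frac12\sum_z|P(z)-P'(z)|$. The translate of a distribution $P$ on $\F_2^n$ by $d\in\F_2^n$ is $(\tau_dP)(z)=P(z\oplus d)$. A sequence $A$ with its $i$th entry removed is written $A_{-i}$. By maximal coupling and Fano's inequality, distributions on $\F_2^n$ at distance $\delta$ satisfy
\begin{equation}
|H(P)-H(P')|\le n\delta+H(\delta)\;,
\label{eq:cont}
\end{equation}
and the right side is concave in $\delta$.

We also use the Efron--Stein inequality \cite[Th.~3.1]{BLM}. If $F$ is a function of independent random variables and $F^{(j)}$ is its value after the $j$th of them is resampled, then $\Var F\le\frac12\sum_j\E(F-F^{(j)})^2$.

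\section{System Model and Problem Statement}\label{sec:model}

We use the model of \cite{GBP}. Let $\mathbf S=(S_1,\dots,S_M)$ have an arbitrary distribution on $\F_2^M$ and let $U=S_1\oplus\dots\oplus S_M$. From $k$ independent copies of $\mathbf S$, terminal $m$ observes the components $S_m^k$. It transmits $X_m^n\in\F_2^n$. With $X^n\coloneqq X_1^n\oplus\dots\oplus X_M^n$, the legitimate receiver and the eavesdropper observe
\begin{equation*}
Y^n=X^n\oplus N_Y^n\qquad\text{and}\qquad Z^n=X^n\oplus N_Z^n\;,
\end{equation*}
respectively. The noise sequences are i.i.d.\ $\bern(p)$ and i.i.d.\ $\bern(q)$, and are independent of the sources and inputs. To exclude trivial cases, we assume throughout that $H(U)>0$ and $p,q\in[0,1/2)$. We put
\begin{equation*}
C_Y\coloneqq1-H(p)\;,\qquad C_Z\coloneqq1-H(q)\;,\qquad\kappa\coloneqq C_Z/C_Y\;.
\end{equation*}

\begin{definition}
A \emph{deterministic $(k,n)$ computation code} is given by maps $\phi_m:\F_2^k\to\F_2^n$, with $X_m^n=\phi_m(S_m^k)$, and a decoder $\psi:\F_2^n\to\F_2^k$. In a \emph{randomized} code, each $\phi_m$ may also depend on a private random variable that is independent of everything else.
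\end{definition}

The error probability and the leakage of a code are
\begin{equation*}
P_e^{(n)}\coloneqq\Prob[\psi(Y^n)\neq U^k]\;,\qquad L^{(n)}\coloneqq\sum_{m=1}^MI(S_m^k;Z^n)\;.
\end{equation*}

\begin{definition}
A rate $R\ge0$ is \emph{achievable} if $P_e^{(n)}\to0$ and $L^{(n)}\to0$ along some sequence of codes with $k=\lfloor nR\rfloor$. The \emph{secrecy computation-capacity} $\Csc$ is the supremum of the rates achievable with deterministic codes. The supremum for randomized codes is denoted by $\Crand$.
\end{definition}

Clearly $\Csc\le\Crand$. Neither criterion depends on the joint law of the two noise sequences, so we may take the noisier output to be a physically degraded version of the other. Our starting point is the following result.

\begin{theorem}[Goldenbaum--Boche--Poor {\cite[Th.~4]{GBP}}]\label{thm:GBP}
If $\alpha=0$, then $\Csc=\Cc=C_Y/H(U)$.
\end{theorem}

\section{The Randomized Case}\label{sec:rand}

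Define
\begin{equation}
C^\star\coloneqq\min\left\{\frac{1-H(p)}{H(U)},\;\frac{[H(q)-H(p)]^+}{\alpha}\right\},
\label{eq:Cstar}
\end{equation}
where the second term is omitted if $\alpha=0$.

One code ensemble serves both this section and the next. Given $0<R<C^\star$ and a small $\varepsilon>0$, let
\begin{equation*}
\ell=\lfloor n(C_Y-\varepsilon)\rfloor\;,\qquad\ell_0=\lceil k(H(U)+\varepsilon)\rceil\;,\qquad\ell_1=\ell-\ell_0\;.
\end{equation*}
Then $\ell_1>0$ for large $n$. Draw $G\in\F_2^{n\times\ell}$, $T_0\in\F_2^{\ell_0\times k}$, and $T_1,\dots,T_M\in\F_2^{\ell_1\times k}$ uniformly and independently. These matrices are public. Terminal $m$ sends
\begin{equation}
X_m^n=G\begin{pmatrix}T_0S_m^k\\K_m\end{pmatrix},
\label{eq:enc}
\end{equation}
where the padding $K_m\in\F_2^{\ell_1}$ is chosen in one of two ways.
\begin{itemize}
\item \emph{Random padding:} $K_1$ is uniform and private, and $K_m=0$ for $m>1$.
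\item \emph{Source padding:} $K_m=T_mS_m^k$ for all $m$.
\end{itemize}
The common matrix $T_0$ makes the channel compute a compressed version of $U^k$. The distinct matrices $T_m$ bring in the source entropy that cancels in the sum.

\begin{lemma}\label{lem:ach}
Let $\alpha>0$ and $0<R<C^\star$. Then $R$ is achievable by codes of the form \eqref{eq:enc} with random padding. If also $R\beta>C_Z$, it is achievable with source padding.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

\begin{theorem}\label{thm:rand}
For every $M$ and every joint source distribution, $\Crand=C^\star$.
\end{theorem}
\begin{IEEEproof}
\emph{(Achievability).} Use Theorem~\ref{thm:GBP} if $\alpha=0$ and Lemma~\ref{lem:ach} otherwise.

\emph{(Converse).} Fano's inequality gives $H(U^k|Y^n)=o(n)$. Hence $kH(U)\le I(X^n;Y^n)+o(n)\le nC_Y+o(n)$, which is the first bound in \eqref{eq:Cstar}. Let $\alpha>0$ and choose $m$ with $I(S_m;U)=\alpha$. Then
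\begin{equation*}
k\alpha=I(S_m^k;U^k)\le I(S_m^k;Y^n)-I(S_m^k;Z^n)+o(n)\;,
\end{equation*}
where we used Fano's inequality and $L^{(n)}\to0$. If $q\le p$, the difference is nonpositive and so $R=0$. If $q>p$, it equals $I(S_m^k;Y^n|Z^n)\le I(X^n;Y^n|Z^n)$, because $S_m^k-X^n-Y^n-Z^n$ is a Markov chain. Therefore
\begin{align}
k\alpha&\le I(X^n;Y^n)-I(X^n;Z^n)+o(n)\label{eq:conv1}\\
&=n(C_Y-C_Z)-\bigl(H(Z^n)-H(Y^n)\bigr)+o(n)\;.\label{eq:conv2}
\end{align}
Adding independent noise cannot lower entropy, so $H(Z^n)\ge H(Y^n)$ and the second bound follows.
\end{IEEEproof}

\section{The Deterministic Case}\label{sec:det}

We now return to the problem of \cite{GBP}, in which the sources are the only randomness available to the terminals.

\subsection{The Threshold}

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $\kappa^\star\coloneqq\beta/(\alpha+\beta)$, with $\alpha$ and $\beta$ as in \eqref{eq:ab}.
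\begin{itemize}
\item[(a)] If $\kappa<\kappa^\star$, then $\Csc=C^\star$, and linear encoders suffice.
\item[(b)] If $\kappa^\star<\kappa<1$, then $\Csc<C^\star$. If $\kappa\ge1$, then $\Csc=C^\star=0$.
\item[(c)] If $\kappa>\kappa^\star$, and either $M=2$ or the sources are mutually independent, then $\Csc=0$.
\end{itemize}
\end{theorem}

Part (c) rests on two lemmas. The first concerns linear codes only.

\begin{lemma}\label{lem:linear}
Let $\tilde X^n$ be uniform on a linear subspace of $\F_2^n$ and independent of the noise, and let $0\le p\le q<1/2$. Then
\begin{equation*}
\frac{I(\tilde X^n;\tilde X^n\oplus N_Y^n)}{1-H(p)}\le\frac{I(\tilde X^n;\tilde X^n\oplus N_Z^n)}{1-H(q)}\;.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:linear}.
\end{IEEEproof}

The second concerns arbitrary deterministic encoders. Let $Q$ be the law of $Z^n$, let $e_i$ be the $i$th unit vector, and let
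\begin{equation*}
d_{m,i}\coloneqq\phi_m(S_m^k)\oplus\phi_m(S_m^k\oplus e_i)
\end{equation*}
be the change in the codeword caused by flipping one source symbol. The lemma states that $Q$ is almost invariant under most of these changes.

\begin{lemma}\label{lem:inv}
Let $\alpha>0$, $q>0$, and $R>0$, and suppose that $M=2$ or that the sources are mutually independent. For every sequence of deterministic codes of rate $R$ with $L^{(n)}\to0$, and every nonconstant source $S_m$,
\begin{equation*}
\frac1k\sum_{i=1}^k\E\|Q-\tau_{d_{m,i}}Q\|\to0\;.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:inv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For an index $m$ that attains $\beta$,
\begin{equation}
H(U)=I(S_m;U)+H(U|S_m)\le\alpha+\beta\;.
\label{eq:HU}
\end{equation}
With the same $m$, every deterministic code satisfies
\begin{equation}
I(X^n;Z^n)=I(\mathbf S^k;Z^n)\le I(S_m^k;Z^n)+H(\mathbf S^k|S_m^k)\le k\beta+L^{(n)}\;.
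\label{eq:budget}
\end{equation}

\emph{(Achievability, part (a)).} The hypothesis reads $(\alpha+\beta)C_Z<\beta C_Y$. It gives $C_Z/\beta<(C_Y-C_Z)/\alpha$ and, by \eqref{eq:HU}, $C_Z/\beta<C_Y/H(U)$. The interval $(C_Z/\beta,C^\star)$ is therefore nonempty. By Lemma~\ref{lem:ach}, every rate in it is achievable with source padding, which is deterministic and linear.

\emph{(Converse, part (b)).} The case $\kappa\ge1$ follows from Theorem~\ref{thm:rand}. Let $\kappa^\star<\kappa<1$. Then $1-\kappa<\alpha/(\alpha+\beta)\le\alpha/H(U)$, so that $C^\star=(C_Y-C_Z)/\alpha$. Moreover $\beta C^\star<C_Z$. Fix $h$ with $H(q)+\beta C^\star<h<1$. Any achievable $R$ is at most $C^\star$, so \eqref{eq:budget} gives $H(Y^n)\le H(Z^n)\le nh$ for large $n$.

Write $q=p*\delta$ with $0<\delta<1/2$, and $H(Y^n)=nH(r)$ with $r\le1/2$. Mrs.\ Gerber's lemma \cite{WZ} states that $H(Z^n)\ge nH(r*\delta)$. Hence $H(Z^n)-H(Y^n)\ge n\gamma$, where
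\begin{equation*}
\gamma\coloneqq\min\{H(r*\delta)-H(r):0\le r\le1/2,\ H(r)\le h\}>0\;.
\end{equation*}
By \eqref{eq:conv2}, $R\le C^\star-\gamma/\alpha$.

\emph{(Converse, part (c)).} We may assume $\kappa<1$, so that $q>p\ge0$. Suppose that some $R>0$ is achievable. We construct a linear code that gives essentially no more information to the eavesdropper, and essentially no less to the legitimate receiver, than the given code.

Let $d$ be the random vector $d_{m,i}$, where $i$ is uniform on $\{1,\dots,k\}$ and $m$ is uniform on the nonconstant sources. By Lemma~\ref{lem:inv}, $\varepsilon_n\coloneqq\E\|Q-\tau_dQ\|\to0$. Choose integers $t=t_n\to\infty$ with $t\varepsilon_n\to0$. Let $d_1,\dots,d_{tn}$ be further independent copies of $d$, and let $V_j$ be the span of the first $j$ of them. Let $Q_j$ be the convolution of $Q$ with the uniform distribution on $V_j$. Then $Q_j=\frac12(Q_{j-1}+\tau_{d_j}Q_{j-1})$, and
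\begin{equation*}
0\le H(Q_j)-H(Q_{j-1})\le\|Q_{j-1}-\tau_{d_j}Q_{j-1}\|\le\|Q-\tau_{d_j}Q\|\;.
\end{equation*}
The middle step is the bound $H(\frac{P+P'}2)-\frac12H(P)-\frac12H(P')\le\|P-P'\|$ of \cite{Lin}. The last step holds because convolution contracts total variation. Thus $\E[H(Q_{tn})-H(Q)]\le tn\varepsilon_n=o(n)$.

The numbers $\Prob[d\notin V_j]$ are nonincreasing in $j$, and their sum over $0\le j<tn$ is $\E\dim V_{tn}\le n$. Hence $\Prob[d\notin V_{tn}]\le1/t$. We can therefore fix a realization $V$ of $V_{tn}$ such that, for $\tilde X^n$ uniform on $V$ and independent of everything else,
\begin{equation}
H(Z^n\oplus\tilde X^n)\le H(Z^n)+o(n)\qquad\text{and}\qquad\Prob[d\notin V]\to0\;.
\label{eq:V}
\end{equation}

Let $[x]$ denote the coset of $x$ modulo $V$. Let $A=S_m^k$ for a nonconstant source. Since the entries of $A$ are independent,
\begin{equation*}
H([X_m^n])=\sum_iI(A_i;[X_m^n]\,|\,A^{i-1})\le\sum_iI(A_i;[X_m^n]\,|\,A_{-i})\le\sum_i\Prob[d_{m,i}\notin V]\;.
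\end{equation*}
The last step uses that $d_{m,i}$ is a function of $A_{-i}$, and that $[X_m^n]$ does not depend on $A_i$ when $d_{m,i}\in V$. Constant sources have constant codewords. Summing over $m$ gives $H([X^n])\le Mk\,\Prob[d\notin V]=o(n)$. Given $[X^n]$, the vector $X^n\oplus\tilde X^n$ is uniform on that coset. Consequently,
\begin{equation*}
H(Y^n)\le H(X^n\oplus\tilde X^n\oplus N_Y^n)\le H([X^n])+H(\tilde X^n\oplus N_Y^n)=H(\tilde X^n\oplus N_Y^n)+o(n)\;.
\end{equation*}
On the eavesdropper's side, \eqref{eq:V} gives $H(\tilde X^n\oplus N_Z^n)\le H(\tilde X^n\oplus Z^n)\le H(Z^n)+o(n)$. We subtract the noise entropies and apply Lemma~\ref{lem:linear} to obtain
\begin{equation*}
I(X^n;Y^n)\le\kappa^{-1}I(X^n;Z^n)+o(n)\;.
\end{equation*}
With \eqref{eq:conv1} and \eqref{eq:budget}, this yields $k\alpha\le(\kappa^{-1}-1)k\beta+o(n)$. As $R>0$, it follows that $\kappa\le\kappa^\star$, a contradiction.
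\end{IEEEproof}

Apart from one value of $\kappa$, we can now say for all sources when the conclusion of Theorem~\ref{thm:GBP} holds.

\begin{corollary}\label{cor:free}
Let $\alpha>0$ and $\kappa_0\coloneqq\min_mH(U|S_m)/H(U)$. Then $\Csc=\Cc$ if $\kappa<\kappa_0$, and $\Csc<\Cc$ if $\kappa>\kappa_0$. For $M=2$,
\begin{equation*}
\Csc=\begin{cases}\dfrac{1-H(p)}{H(U)}&\text{if }\ \dfrac{1-H(q)}{1-H(p)}<\dfrac{\min\{H(S_1|S_2),H(S_2|S_1)\}}{H(U)}\;,\\[12pt]
0&\text{if the reverse strict inequality holds.}\end{cases}
\end{equation*}
\end{corollary}
\begin{IEEEproof}
We have $\kappa_0=1-\alpha/H(U)$. Thus $C^\star=\Cc$ exactly when $\kappa\le\kappa_0$, and \eqref{eq:HU} gives $\kappa_0\le\kappa^\star$. For $M=2$ we have $H(U|S_m)=H(\mathbf S|S_m)$, so $\alpha+\beta=H(U)$ and $\kappa_0=\kappa^\star$. Now apply Theorems~\ref{thm:rand} and~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}
For two independent $\bern(1/4)$ sources, $\kappa^\star=H(1/4)/H(3/8)\approx0.85$. Secrecy is free if $\kappa<\kappa^\star$. For $\kappa^\star<\kappa<1$, deterministic encoders achieve no positive rate, although $\Crand>0$.
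\end{remark}

\begin{remark}
In Theorem~\ref{thm:GBP} the leakage is exactly zero. In Theorem~\ref{thm:main}(a) we claim only that it tends to zero, as the definition of $\Csc$ requires.
\end{remark}

\subsection{Comparison with Four Dependent Sources}

The restriction on the sources in Theorem~\ref{thm:main}(c) cannot be dropped. If the sources satisfy a linear relation, quadratic encoders can jointly produce a biased channel input that stays secret.

\begin{theorem}\label{thm:example}
Let $S_1,S_2$ be independent $\bern(1/2)$, $S_3=S_1\oplus S_2$, and $S_4=S_1$. Let $p=0$ and $q=0.11$. Then $\kappa>\kappa^\star$ and
\begin{equation*}
0.477<\tfrac12H(3/8)\le\Csc<C^\star<0.5\;.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:example}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

When some source is correlated with the sum, secure computation over the modulo-2 adder MAWC requires a channel advantage. We have found the capacity with randomized encoders and the threshold on this advantage beyond which local randomness is unnecessary. For two sources, and for independent sources, the deterministic capacity jumps from the randomized capacity to zero at that threshold.

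Two questions remain open. One is the value of $\Csc$ at $\kappa=\kappa^\star$. The other is its value for three or more dependent sources when $\kappa^\star<\kappa<1$. Theorem~\ref{thm:example} shows that it can then lie strictly between $0$ and $C^\star$.

\appendices

\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}

We show that $P_e^{(n)}$ and $L^{(n)}$ vanish on average over the matrices. Some choice of matrices then makes their sum vanish. Note that $X^n=GW$, where $W\in\F_2^\ell$ consists of $T_0U^k$ and $K_1\oplus\dots\oplus K_M$.

\emph{Reliability.} The receiver looks for the unique $w$ such that $Y^n\oplus Gw$ is a typical noise sequence. It then looks for the unique typical $u^k$ such that $T_0u^k$ is the upper part of $w$. We use typical sets of probability tending to one and of sizes at most $2^{n(H(p)+\varepsilon/2)}$ and $2^{k(H(U)+\varepsilon/2)}$. A uniform matrix maps each nonzero vector to a uniform vector. The average error probability is therefore at most
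\begin{equation*}
o(1)+2^{\ell-n+n(H(p)+\varepsilon/2)}+2^{k(H(U)+\varepsilon/2)-\ell_0}\to0\;.
\end{equation*}

\emph{Secrecy.} Fix $m$. Let $\mathcal T$ be the event that
\begin{equation*}
P(\mathbf S^k|S_m^k)\le2^{-k(\beta-\varepsilon)},\quad P(U^k|S_m^k)\le2^{-k(H(U|S_m)-\varepsilon)},\quad P(N_Z^n)\le2^{-n(H(q)-\varepsilon)},
\end{equation*}
where $P$ stands for the respective probability mass function. By Hoeffding's inequality, $\Prob[\mathcal T^c]$ is exponentially small. Condition on $S_m^k=a$ and put $\delta_a=\Prob[\mathcal T^c|a]$. For fixed matrices, let $r(z)=\Prob[Z^n=z,\mathcal T\,|\,a]$.

Take two conditionally independent copies of the sources, the private randomness, and the noise, and encode both with the same matrices. Then $\E\sum_zr(z)^2$ is the probability that both copies satisfy $\mathcal T$ and give the same $Z^n$. If their vectors $W$ differ, the outputs agree with probability $2^{-n}$ over $G$. If their vectors $W$ agree, the noise sequences must agree as well.

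If the copies have different sums $U^k$, their vectors $W$ agree with probability $2^{-\ell}$. If they have the same sum, this probability is $2^{-\ell_1}$, except under source padding with identical $\mathbf S^k$, when it is $1$. Hence
\begin{align*}
\E\sum_zr(z)^2&\le(1-\delta_a)^22^{-n}+2^{-n(H(q)-\varepsilon)}\zeta\;,\\
\zeta&\coloneqq2^{-\ell}+2^{-\ell_1-k(H(U|S_m)-\varepsilon)}+2^{-k(\beta-\varepsilon)}\;,
\end{align*}
where the last term of $\zeta$ is absent under random padding. Since $\sum_zr(z)=1-\delta_a$, the Cauchy--Schwarz inequality gives
\begin{equation}
\E\sum_z\bigl|r(z)-(1-\delta_a)2^{-n}\bigr|\le\bigl(2^{n(C_Z+\varepsilon)}\zeta\bigr)^{1/2}\;.
\label{eq:l1}
\end{equation}
Up to $O(\varepsilon)$, the three terms of $\zeta$ decay with exponents $C_Y$, $C_Y-RI(S_m;U)$, and $R\beta$ per channel use. The first two exceed $C_Z$ because $0<R\alpha<C_Y-C_Z$. The third, when present, does so by assumption. For small $\varepsilon$, the right side of \eqref{eq:l1} is thus exponentially small.

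It follows that the expected distance between $P_{Z^n|S_m^k}$ and the uniform distribution is exponentially small. By \eqref{eq:cont} and Jensen's inequality, the average of $I(S_m^k;Z^n)\le n-H(Z^n|S_m^k)$ tends to zero. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

We use nats. Put $\xi_j=(-1)^{\tilde X_j}$ and $y_j=\xi_j\sigma_j$, where the $\sigma_j$ are independent signs of mean $\theta\in(0,1)$. This is a BSC with crossover probability $(1-\theta)/2$ and capacity
\begin{equation*}
c(\theta)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)}\;.
\end{equation*}
With $b_i=\E[\xi_i|y^{i-1}]$, the chain rule gives
\begin{equation*}
\frac{I(\xi^n;y^n)}{c(\theta)}=\sum_{i=1}^n\left(1-\frac{\E\,c(\theta b_i)}{c(\theta)}\right).
\end{equation*}
It suffices to show that each $\E\,c(\theta b_i)/c(\theta)$ is nondecreasing in $\theta$. The case $p=0$ then follows by continuity. Fix $i$, and write $b=b_i$ and $s(\theta)=\E b^2$.

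\emph{Step 1: growth of $s$.} We claim that
\begin{equation}
\theta s'(\theta)\ge\frac{2}{1-\theta^2}\,s(1-s)\;.
\label{eq:growth}
\end{equation}
Give each coordinate $j<i$ its own parameter $\theta_j$. Condition on all entries of $y^{i-1}$ except $y_j$. Let $u$ and $v$ be the conditional means of $\xi_i$ and $\xi_j$, and let $K$ be their conditional covariance. None of these depends on $\theta_j$. By Bayes' rule, $y_j=y$ has conditional probability $(1+\theta_jyv)/2$, and then
\begin{equation*}
b=u+\frac{\theta_jyK}{1+\theta_jyv}\;.
\end{equation*}
The two possible values of $b$ differ by $\nabla_jb=2\theta_jK/(1-\theta_j^2v^2)$. The conditional mean of $b^2$ is $u^2+\theta_j^2K^2/(1-\theta_j^2v^2)$, and applying $\theta_j\,\partial/\partial\theta_j$ to it gives $\frac12(\nabla_jb)^2$. Setting all $\theta_j=\theta$, we obtain $\theta s'=\frac12\sum_j\E(\nabla_jb)^2$. The Efron--Stein inequality for the noise, given the codeword, now yields
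\begin{equation*}
\E\Var(b|\xi^n)\le\frac{1-\theta^2}4\sum_j\E(\nabla_jb)^2=\frac{1-\theta^2}2\,\theta s'\;.
\end{equation*}
Multiplication by a codeword preserves the uniform distribution on the code, so $b(y^{i-1})=\xi_i\,b(\sigma^{i-1})$. Hence $\E[b|\xi^n]=\xi_i\E[\xi_ib]=\xi_is$, and $\E\Var(b|\xi^n)=s-s^2$. This proves \eqref{eq:growth}.

\emph{Step 2: from $s$ to $c$.} Let $\Psi(\eta,\theta)=\E\,c(\eta b)$, where $b$ and its law correspond to the parameter $\theta$. The function $x\mapsto c(\eta x)-\eta^2x^2/2$ is convex. Lowering $\theta$ degrades the observations, which replaces $b$ by a conditional expectation of itself. By Jensen's inequality, $\Psi(\eta,\theta)-\eta^2s(\theta)/2$ is therefore nondecreasing in $\theta$. Using \eqref{eq:growth} and $\E b^4\ge s^2$, we get
\begin{equation}
\theta\frac{d}{d\theta}\Psi(\theta,\theta)\ge\E\left[\theta b\,c'(\theta b)+\frac{\theta^2}{1-\theta^2}\,b^2(1-b^2)\right].
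\label{eq:der}
\end{equation}

\emph{Step 3: a scalar bound.} Put $g=\theta c'(\theta)/c(\theta)>0$ and $a_j=\theta^{2j}/(2j(2j-1))$. Then $\sum_ja_j(2j-g)=0$. For $|x|\le1$ we have $0\le x^2-x^{2j}\le(j-1)x^2(1-x^2)$, and so
\begin{align*}
g\,c(\theta x)-\theta x\,c'(\theta x)&=\sum_{j\ge1}a_j(2j-g)(x^2-x^{2j})\\
&\le x^2(1-x^2)\sum_{j\ge1}2j(j-1)a_j\le\frac{\theta^2}{1-\theta^2}\,x^2(1-x^2)\;.
\end{align*}
Inserting this into \eqref{eq:der} gives $\frac d{d\theta}\Psi(\theta,\theta)\ge\Psi(\theta,\theta)c'(\theta)/c(\theta)$. Thus $\Psi(\theta,\theta)/c(\theta)$ is nondecreasing. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

We use nats and abbreviate $Z=Z^n$ and $N=N_Z^n$. Let $\pi$ be the smallest positive value of the probability mass function of $\mathbf S$. For numbers indexed by $i=1,\dots,k$, we write $u_i\simeq v_i$ if $\frac1k\sum_i|u_i-v_i|\to0$. Implied constants depend only on $R$, $q$, and the source distribution.

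Let $A=S_m^k$ and $W=Z\oplus\phi_m(A)$. Fix $i$. For $a\in\{0,1\}$, let $x_a$ be the value of $\phi_m(A)$ with $A_i$ set to $a$, and let $\nu_a$ be the law of $W$ given $A_{-i}$ and $A_i=a$. Both are functions of $A_{-i}$, and $d_{m,i}=x_0\oplus x_1$. Under the same conditioning, $Z$ has law $\tau_{x_a}\nu_a$. By Pinsker's inequality,
\begin{equation}
\E\|\tau_{x_a}\nu_a-Q\|\le\pi^{-1}\E\|P_{Z|A}-Q\|\to0
\label{eq:close}
\end{equation}
uniformly in $i$. Moreover,
\begin{equation*}
\|Q-\tau_{d_{m,i}}Q\|=\|\tau_{x_0}Q-\tau_{x_1}Q\|\le\|\tau_{x_0}\nu_0-Q\|+\|\nu_0-\nu_1\|+\|\tau_{x_1}\nu_1-Q\|\;.
\end{equation*}
It therefore suffices to prove
\begin{equation}
\E\|\nu_0-\nu_1\|\simeq0\;.
\label{eq:goal}
\end{equation}
For mutually independent sources, $W$ is independent of $A$. Then $\nu_0=\nu_1$ and we are done.

Now let $M=2$ with dependent sources, and take $m=1$ by symmetry. Write $B=S_2^k$, so that $W=\phi_2(B)\oplus N$. Let $P_{ab}=\Prob[S_1=a,S_2=b]$ and $P(b|a)=\Prob[S_2=b|S_1=a]$. Dependence means that
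\begin{equation*}
\Delta\coloneqq P_{01}P_{10}-P_{00}P_{11}\neq0\;.
\end{equation*}
Since $S_1$, $S_2$, and $U$ are all nonconstant, at least three of the $P_{ab}$ are positive. Let $\mu_b$ be the law of $W$ given $A_{-i}$ and $B_i=b$. Further conditioning on $A_i$ does not change this law, and so
\begin{equation}
\nu_a=\sum_bP(b|a)\mu_b\;.
\label{eq:mix}
\end{equation}

The proof examines how a single source pair influences the self-information of $Z$. Define
\begin{equation*}
F=-\ln Q(Z)\;,\qquad F_1=-\ln P_{Z|A}(Z|A)=-\ln P_{W|A}(W|A)\;.
\end{equation*}
The difference $F-F_1$ has mean $I(A;Z)$. By $\ln x\le x-1$, its negative part has mean at most $\E\|P_{Z|A}-Q\|$. Both $F$ and $F_1$ lie in $[0,n\ln(1/q)]$. Hence
\begin{equation}
\E|F-F_1|\to0\;,\qquad\E(F-F_1)^2=o(n)\;.
\label{eq:FF1}
\end{equation}

\emph{Step 1: $\Var F=O(n)$.} Given $(B,N)$, the vector $W$ is fixed and the $A_i$ are independent. Resample $A_i$ given $B_i$, and suppose that $B_i=b$ and that $A_i$ changes from $a$ to $a'$. Then $F_1$ changes by $\ln(\nu_a(W)/\nu_{a'}(W))$. Given $A_{-i}$ and $(a,a',b)$, the law of $W$ is $\mu_b$. By \eqref{eq:mix}, $\mu_b\le\nu_a/\pi$ and $\mu_b\le\nu_{a'}/\pi$. The ratio $\nu_a(W)/\nu_{a'}(W)$ and its reciprocal thus each have mean at most $1/\pi$. As $x^2\le e^x+e^{-x}$, the Efron--Stein inequality gives $\E\Var(F_1|B,N)\le k/\pi$. By \eqref{eq:FF1}, and by the same argument with the sources exchanged,
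\begin{equation}
\E\Var(F|B,N)=O(n)\;,\qquad\E\Var(F|A,N)=O(n)\;.
\label{eq:condvar}
\end{equation}

The maximal correlation $\rho$ of $(S_1,S_2)$ is less than one, because the support has at least three points. Maximal correlation is unchanged by taking i.i.d.\ copies \cite{Wits}, so $(A,B)$ also has maximal correlation $\rho$. For a function $\Phi(A,B)$ of mean zero, put $\Phi_A=\E[\Phi|A]$, $\Phi_B=\E[\Phi|B]$, and $v=\E\Phi_A^2+\E\Phi_B^2$. Then
\begin{equation*}
v=\E[\Phi(\Phi_A+\Phi_B)]\le\sqrt{\E\Phi^2}\,\sqrt{(1+\rho)v}\;.
\end{equation*}
Thus $v\le(1+\rho)\E\Phi^2$, which is the same as
\begin{equation*}
(1-\rho)\Var\Phi\le\E\Var(\Phi|A)+\E\Var(\Phi|B)\;.
\end{equation*}
We apply this for each value of $N$ and use \eqref{eq:condvar} to get $\E\Var(F|N)=O(n)$. Finally, flipping one bit of $z$ changes $\ln Q(z)$ by at most $\ln((1-q)/q)$. Hence $\Var\E[F|N]=O(n)$ by the Efron--Stein inequality, and the claim follows.

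\emph{Step 2: a single source symbol has little influence on the mean of $F$.} The likelihood ratio of $P_{Z|A_i=a}$ to $Q$ is at most $1/\pi$, and $x\ln x-x+1\ge\frac\pi2(x-1)^2$ on $[0,1/\pi]$. Therefore
\begin{equation*}
\chi^2(P_{Z|A_i=a}\|Q)\le\frac2\pi D(P_{Z|A_i=a}\|Q)\le\frac2{\pi^2}I(A_i;Z)\;.
\end{equation*}
The $A_i$ are independent, so $\sum_iI(A_i;Z)\le I(A;Z)\to0$. As $F$ is a function of $Z$, the Cauchy--Schwarz inequality and Step~1 give
\begin{equation*}
\sum_i\bigl(\E[F|A_i=a]-\E F\bigr)^2\le\frac2{\pi^2}\,I(A;Z)\Var F=o(n)\;.
\end{equation*}
Since $R>0$, this implies $\E[F|A_i=a]\simeq\E F$. Likewise $\E[F|B_i=b]\simeq\E F$.

Let $\Lambda_i(a,b)=\E[F|A_i=a,B_i=b]-\E F$ if $P_{ab}>0$, and $\Lambda_i(a,b)=0$ otherwise. We have shown that all row and column sums of the $2\times2$ matrix with entries $P_{ab}\Lambda_i(a,b)$ are $\simeq0$. With $\lambda_i\coloneqq P_{00}\Lambda_i(0,0)$, it follows that
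\begin{equation}
P_{ab}\Lambda_i(a,b)\simeq(-1)^{a+b}\lambda_i\qquad\text{for all }a,b\;.
\label{eq:lambda}
\end{equation}

\emph{Step 3: reduction to $\lambda_i\simeq0$.} Some row of $(P_{ab})$ has two positive entries. Let $a$ index any such row and put $\bar a=a\oplus1$. Whenever $P_{\bar ab}>0$, \eqref{eq:FF1} gives
\begin{equation*}
\Lambda_i(a,b)-\Lambda_i(\bar a,b)\simeq\E\sum_w\mu_b(w)\ln\frac{\nu_{\bar a}(w)}{\nu_a(w)}\;.
\end{equation*}
Here we used that the conditioning events have probability at least $\pi$ and are independent of $A_{-i}$. Average over $b$ with weights $P(b|\bar a)$. By \eqref{eq:mix} and Step~2,
\begin{equation}
\E D(\nu_{\bar a}\|\nu_a)\simeq\sum_bP(b|\bar a)\Lambda_i(a,b)\;.
\label{eq:div}
\end{equation}
If $\lambda_i\simeq0$, then \eqref{eq:lambda}, \eqref{eq:div}, and Pinsker's inequality prove \eqref{eq:goal}. If some $P_{ab}$ is zero, $\lambda_i\simeq0$ is immediate from \eqref{eq:lambda}. It remains to treat full support.

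\emph{Step 4: $\lambda_i\simeq0$ for full support.} Now \eqref{eq:div} holds for both values of $a$. Substituting \eqref{eq:lambda} gives
\begin{equation}
\E D(\nu_1\|\nu_0)\simeq\frac{\Delta\lambda_i}{(P_{10}+P_{11})P_{00}P_{01}}\;,\qquad
\E D(\nu_0\|\nu_1)\simeq\frac{\Delta\lambda_i}{(P_{00}+P_{01})P_{10}P_{11}}\;.
\label{eq:two}
\end{equation}
We show that the two divergences nearly agree. Let $d=d_{1,i}$. Since $\tau_d$ is its own inverse,
\begin{equation*}
\|\nu_1-\tau_d\nu_0\|=\|\nu_0-\tau_d\nu_1\|=\|\tau_{x_1}\nu_1-\tau_{x_0}\nu_0\|\;,
\end{equation*}
and the mean of this quantity vanishes uniformly in $i$ by \eqref{eq:close}. The function $(x,y)\mapsto x\ln(x/y)$, set to zero at the origin, is Lipschitz on the convex cone $\{0\le\pi y\le x\le y/\pi\}$. By \eqref{eq:mix}, this cone contains $(\nu_1(w),\nu_0(w))$ and $(\tau_d\nu_0(w),\tau_d\nu_1(w))$ for every $w$. Summing over $w$ yields
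\begin{equation*}
\E D(\nu_1\|\nu_0)\simeq\E D(\tau_d\nu_0\|\tau_d\nu_1)=\E D(\nu_0\|\nu_1)\;.
\end{equation*}
As $\Delta\ne0$, we conclude that $\lambda_i\simeq0$ unless the denominators in \eqref{eq:two} are equal, that is, unless
\begin{equation*}
P_{00}^{-1}+P_{01}^{-1}=P_{10}^{-1}+P_{11}^{-1}\;.
\end{equation*}
Exchanging the sources leaves $F$ and $\lambda_i$ unchanged. So we also have $\lambda_i\simeq0$ unless
\begin{equation*}
P_{00}^{-1}+P_{10}^{-1}=P_{01}^{-1}+P_{11}^{-1}\;.
\end{equation*}
If both equations held, we would have $P_{00}=P_{11}$ and $P_{01}=P_{10}$. Then $U$ would be independent of each source, contrary to $\alpha>0$. Hence $\lambda_i\simeq0$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

Here $U=S_1$ and $\alpha=\beta=1$, so $\kappa^\star=1/2$. Since $H(0.11)=0.4999\ldots<1/2$, we have $1/2<\kappa<1$ and $C^\star=H(0.11)$. The upper bound is Theorem~\ref{thm:main}(b). For the lower bound, note that
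\begin{equation*}
I_0\coloneqq H(\tfrac38*q)-H(q)=0.4724\ldots<0.4772\ldots=\tfrac12H(\tfrac38)\;.
\end{equation*}
We show that every $R$ strictly between these two numbers is achievable. Let $\varepsilon>0$ be small.

\emph{Code construction.} Let $\F_4=\{0,1,\omega,\omega^2\}$, with trace $\Tr(x)=x+x^2\in\F_2$. For $j=1,\dots,n$, draw $g_j,g_j'\in\F_4^k$ uniformly and independently, and let $\Gamma_j(v)=(g_j^{\mathsf T}v)(g_j'^{\mathsf T}v)$. In channel use $j$ the four terminals send
\begin{equation*}
\Tr\bigl(\omega^2\Gamma_j(S_1^k)\bigr)\;,\qquad\Tr\bigl(\Gamma_j(S_2^k)\bigr)\;,\qquad\Tr\bigl(\omega\Gamma_j(S_3^k)\bigr)\;,\qquad0\;.
\end{equation*}
Expanding and using $1+\omega+\omega^2=0$ shows that
\begin{equation*}
\omega^2\Gamma_j(x)+\Gamma_j(y)+\omega\Gamma_j(x+y)=\Gamma_j(x+\omega y)\;.
\end{equation*}
Thus $X^n=x(J)$, where $x_j(v)=\Tr\Gamma_j(v)$ and $J=S_1^k+\omega S_2^k$. The vector $J$ is uniform on $\F_4^k$ and determines all sources. Over the random code, $x(v)$ is i.i.d.\ $\bern(3/8)$ for each $v\ne0$. If $v$ and $v'$ are linearly independent, then $x(v)$ and $x(v')$ are independent.

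\emph{Reliability.} The receiver looks for the unique $v$ with $x(v)=Y^n$. Let $J=v\ne0$. With probability tending to one, $x(v)$ is a sequence of $\bern(3/8)$-probability at most $2^{-n(H(3/8)-\varepsilon)}$. For each of the three scalars $\lambda\ne1$, the difference $x_j(v)+x_j(\lambda v)=\Tr((1+\lambda^2)\Gamma_j(v))$ is i.i.d.\ $\bern(3/8)$. The average error probability is therefore at most
\begin{equation*}
4^{-k}+o(1)+3(5/8)^n+4^k2^{-n(H(3/8)-\varepsilon)}\to0\;.
\end{equation*}

\emph{Secrecy.} Fix $m$ and condition on $S_m^k=a\ne0$. Then $J$ is uniform on a set $\mathcal J$ of $2^k$ nonzero vectors. Let $P(z|x)$ be the eavesdropper's channel and $Q_0$ the i.i.d.\ $\bern(\frac38*q)$ law. The conditional law of $Z^n$ is $2^{-k}\sum_{v\in\mathcal J}P(z|x(v))$, and its mean over the code is $Q_0$.

Let $f_v(z)$ equal $P(z|x(v))$ if this is at most $2^{n(I_0+\varepsilon)}Q_0(z)$, and zero otherwise. By Hoeffding's inequality, the expected mass removed by this truncation is exponentially small. Also $\E f_v(z)^2\le2^{n(I_0+\varepsilon)}Q_0(z)^2$, and each $f_v(z)$ is uncorrelated with all but at most two of the others. Hence
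\begin{equation*}
\sum_z\Bigl(\Var\Bigl[2^{-k}\sum_{v\in\mathcal J}f_v(z)\Bigr]\Bigr)^{1/2}\le\bigl(3\cdot2^{n(I_0+\varepsilon)-k}\bigr)^{1/2}\;,
\end{equation*}
which is exponentially small because $R>I_0$. The value $a=0$ has probability $2^{-k}$. So $\E\|P_{Z^n|S_m^k}-Q_0\|$ is exponentially small, and by convexity so is $\E\|P_{Z^n}-Q_0\|$. By \eqref{eq:cont}, the averages of $H(Z^n)$ and $H(Z^n|S_m^k)$ both differ from $H(Q_0)$ by $o(1)$. The average of $P_e^{(n)}+L^{(n)}$ thus vanishes, and some sequence of deterministic codes achieves $R$. \hfill\IEEEQED

\end{document}
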